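# Risk Rewriting Is a Nearly Optimal Generic Reduction for PU Learning with Augmented Classes: Statistical Query and Cryptographic Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and unlabeled learning with augmented classes (PUAC) can be solved by rewriting the risk as a signed combination of expectations over unlabeled datasets. The coefficients can grow exponentially with the number $K$ of classes, although separable classes can be identified from polynomially many examples. We show that these coefficients are the price of computation for any method that must handle every hypothesis class that is efficiently learnable from labels by statistical queries (SQ).

Let $\kappa_t$ be the largest coefficient on dataset $t$. For separable PUAC, $\kappa_t^2$ examples from dataset $t$ suffice even when the class priors are unknown, up to factors polynomial in the other problem parameters. Conversely, we construct hypothesis classes that are efficiently SQ-learnable from labels under every distribution and have two properties.

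- Under the DDH or LWE assumption, polynomial-time learners need $\kappa_t^2/(100K)$ examples from every dataset $t$. This holds for every invertible prior matrix, with sample sizes bounded by an arbitrary fixed polynomial.
- Unconditionally, SQ learning has exponential cost for every prior matrix whose risk cannot be rewritten.

Finally, suppose each new class has at least a fixed share $\alpha$ of the dataset that introduces it. Linear classifiers with a margin then have polynomial SQ complexity if and only if $\alpha\ge 1/2$.

## 1 Introduction

In positive and unlabeled (PU) learning, the data are a sample of one class and an unlabeled sample that also contains a second class. Li et al. [1] added a third dataset containing a further, augmented class, and called the problem PUAC. In an open environment this process continues, so we allow $K$ datasets, each introducing one class.

Earlier methods follow two lines. The first searches for a classifier that respects which classes can occur in which dataset [2, 3]. The second rewrites the supervised risk in terms of the observed distributions and minimizes the resulting unbiased estimator [1, 4, 5, 6]. Rewriting is generic, since it can drive any training algorithm that uses its data through averages. Its drawback is that the error bounds scale with the rewriting coefficients.

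For example, suppose that a new species makes up a fraction $\alpha<1/2$ of each year's wildlife images, and the previous year's species makes up the rest. After $K$ years, the unbiased estimator has a coefficient of size $((1-\alpha)/\alpha)^{K-1}$. Yet if species are determined by their images, exhaustive search needs only about $\alpha^{-2}$ examples per year. It is natural to expect that filtering, pseudo-labeling or a biased risk correction would close this gap.

We show that no efficient generic method closes it, in the following senses.

- **Rewriting is necessary.** For every prior matrix, SQ learning of one fixed, efficiently learnable class requires an unbiased risk estimator with correspondingly small coefficients (Theorem 8).
- **Its variance is necessary.** Under DDH or LWE, the squared coefficients are lower bounds on the sample sizes of all polynomial-time learners. This holds for every invertible prior matrix and any fixed polynomial range of sample sizes (Theorem 9).
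- **Class priors are not necessary.** For separable PUAC, the same dependence on the coefficients is achievable without knowing the priors (Theorem 6).
- **Linear classifiers have a sharp threshold.** The hard classes above are specially constructed. For linear classifiers with a margin, polynomial SQ learning is possible exactly for those fixed shares $\alpha$ that guarantee polynomial coefficients, namely $\alpha\ge1/2$ (Theorem 10).

**Related work.** Simulating statistical queries from corrupted data goes back to Kearns [8]; see [9] for PU data. Statistical limits of learning from corrupted labels are studied in [7]. Identifiability without class priors is established in [10, 11], without polynomial-time guarantees.

The closest hardness result is by Diakonikolas, Ma, Ren and Tzamos [12]. They prove a superpolynomial SQ lower bound for linear classifiers under noise matrices in which one row is a convex combination of the others. That condition excludes every PUAC matrix, as well as many singular matrices.

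Hiding an encoded key in a concept comes from work on computational sample complexity [13, 14]. Here the labels must reveal the key under every sufficiently spread distribution, while an arbitrary prescribed mixing matrix conceals it. The proof of Theorem 10 uses the hidden-direction method [18], together with shifted thin slabs and a polynomial embedding as in [12].

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[K]$, where $K\ge2$. A *task* consists of a target $h\in\mathcal H$ and class-conditional distributions $p_k$ supported on $h^{-1}(k)$. Thus all tasks in this paper are separable. The error of a classifier is
$$\operatorname{err}(f)=\max_k\,p_k(f\ne k),$$
which bounds its risk under any test priors. We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Data generation process.** For $t=1,\dots,M$, the learner receives $n_t\ge1$ independent unlabeled examples from
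$$P_t=\sum_k\theta_{tk}\,p_k ,$$
where $\Theta=(\theta_{tk})$ is row-stochastic. We call $\Theta$ a *PUAC matrix with share $\alpha$* if it is square and lower triangular with every $\theta_{tt}\ge\alpha>0$. The setting of [1] is $K=3$.

An *SQ learner* sees no examples. It submits functions $\varphi:\mathcal X\to[-1,1]$ and receives $P_t(\varphi)$ up to an adversarial error of at most $\tau_t$, called the tolerance.

**Definition 1.** $\mathcal H$ has *supervised cost* $S\ge1$ if some algorithm does the following for every $h\in\mathcal H$, every $j\ne k$, and every distribution on $h^{-1}(\{j,k\})$. It makes at most $S$ queries for $\mathbb E\,\varphi(x,h(x))$, with $|\varphi|\le1$ and tolerance $1/S$, and returns a classifier whose misclassification probability is at most $1/4$.

Randomized algorithms are allowed, since they can be repeated and tested. A margin assumption is expressed by leaving hypotheses undefined near the boundary. Classes in the unit ball of $\mathbb R^d$ that are pairwise linearly separable with margin $\gamma$ have supervised cost and running time $\operatorname{poly}(d,1/\gamma)$, by the SQ perceptron (see [19]).

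### 2.2 Risk Rewrite

**Definition 2.** The risk is *rewritable* with coefficients $(c_{kt})$ if $\sum_t c_{kt}\theta_{tj}=\mathbb 1\{j=k\}$ for all $j,k$. We put $\kappa_t=\max(1,\max_k|c_{kt}|)$.

In this case $p_k=\sum_tc_{kt}P_t$. For any loss $l$ and test priors $\pi_k$, the risk therefore equals
$$\sum_t\mathbb E_{x\sim P_t}\Big[\sum_k\pi_kc_{kt}\,l(f(x),k)\Big].$$
For square $\Theta$, the coefficients are the entries of $\Theta^{-1}$. In the notation of [1],
$$\Theta^{-1}=\begin{pmatrix}1&0&0\\[2pt]-\dfrac{\theta_u^p}{\theta_u^n}&\dfrac1{\theta_u^n}&0\\[8pt]\dfrac{\theta_a^n\theta_u^p-\theta_a^p\theta_u^n}{\theta_u^n\theta_a^a}&-\dfrac{\theta_a^n}{\theta_u^n\theta_a^a}&\dfrac1{\theta_a^a}\end{pmatrix}.$$
(The factor $\theta_u^p$ in the lower left entry is missing in [1].) Apart from the weights $\pi_k$, the numbers $\kappa_1,\kappa_2,\kappa_3$ are the three constants in the estimation error bound of [1].

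Without a limit on computation, these coefficients can be avoided. The following adapts the argument of [2, 3].

**Proposition 3.** Let $\mathcal H$ be a finite class of everywhere-defined classifiers, and let $\Theta$ be an unknown PUAC matrix with share $\alpha$. Then $O\big(\log(K|\mathcal H|/\delta)/(\alpha^2\varepsilon)\big)$ examples per dataset suffice for error $\varepsilon$ with probability $1-\delta$.

## 3 Learning from PUAC

This section gives the upper bounds. All proofs are in the Appendix. Throughout, $\mathcal H$ has supervised cost $S$, we set $L=1000S$, and $\varepsilon,\delta\in(0,1/2)$. Running times are polynomial in the stated sample sizes and in the time needed to run the supervised algorithm and evaluate its queries and output.

### 3.1 Known Class Priors

We say that we have *$\nu$-access* to a signed measure $\mu$ if we can obtain $\mu(\varphi)$ within $\nu$ for any $|\varphi|\le1$. The next lemma combines SQ boosting [15], guessing the prior [9], and the ratio formula for mixture proportions [3]. Its important feature is that both errors are linear in $\nu$.

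**Lemma 4.** Let $\nu\le1/L$. Let $A$ and $A'$ be nonnegative measures of mass at most 2, supported on two different classes. Each of the following takes $\operatorname{poly}(S,1/\nu)$ queries.

(a) From $\nu$-access to $A$ and $A'$, one can find a set $G$ with $A(G^c)+A'(G)\le L\nu$.

(b) Suppose $A$ has mass at least $1/2$ and $|e|\le1$. From $\nu$-access to $A$ and $eA+A'$, one can estimate $e$ within $L\nu$.

**Proposition 5.** Suppose rewriting coefficients are known. Then an SQ learner attains error $\varepsilon$ with $\operatorname{poly}(M,K,S,1/\varepsilon)$ queries whenever
$$\max_k\sum_t|c_{kt}|\,\tau_t\le\frac{\varepsilon}{KL}.$$
From examples, $n_t\ge\kappa_t^2\operatorname{poly}(M,K,S,1/\varepsilon,\log(1/\delta))$ suffices with probability $1-\delta$.

### 3.2 Class Prior Estimation

Li et al. propose estimating the priors one after another. Over many classes, each stage of such a procedure may multiply the error of the preceding stage. We prevent this by maintaining an approximate inverse of $\Theta$ and correcting it by one Newton step after each new class. The step squares the error, which undoes the multiplication.

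**Theorem 6.** Let $\Theta$ be an unknown PUAC matrix with known share $\alpha$. There is a learner that attains error $\varepsilon$ with probability $1-\delta$ whenever
$$n_t\ \ge\ \kappa_t^2\cdot\operatorname{poly}\big(K,S,1/\alpha,1/\varepsilon,\log(1/\delta)\big)\qquad\text{for all }t.$$
It uses the data only through statistical queries.

## 4 Theoretical Analysis

We now show that the dependence on the coefficients in Section 3 is necessary.

### 4.1 A Class Whose Labels Reveal Its Key

Let $N$ be a key length. Identify $[K]$ with distinct strings in $\{0,1\}^\ell$, where $\ell=\lceil\log_2K\rceil$. The construction has three ingredients.

- **A code** $C:\{0,1\}^N\to\{\pm1\}^m$. Put $\eta=1/(600N^{3/2})$. We require that $C$ be computable in polynomial time, and that for any $\omega\in\{\pm1\}^m$, all $s$ with $\langle C(s),\omega\rangle\ge\eta^2m/4$ can be listed in polynomial time. Reed–Solomon codes concatenated with Hadamard codes achieve this with $N\le m\le\operatorname{poly}(N)$ [16].
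- **A public hash** $G:\{0,1\}^N\to\{\pm1\}^m$ of polynomial description length, chosen in Appendix C. Flipping the last bit of $z$ negates $G(z)$.
- **A mask** $F:\{0,1\}^N\times\{0,1\}^N\to\{0,1\}^\ell$, for now arbitrary.

Define $b_s(z)=\operatorname{sign}\langle G(z),C(s)\rangle$, breaking ties by the last bit of $z$. Then $b_s$ is exactly balanced.

The domain consists of the pairs $(z,y)\in\{0,1\}^N\times\{0,1\}^\ell$ and $K$ anchor points $a_1,\dots,a_K$. A hypothesis in $\mathcal H_F$ is given by a key $s$, signs $\sigma\in\{\pm1\}^K$ and a default class $o$. It satisfies $h(a_k)=k$ and
$$h(z,y)=\begin{cases}k&\text{if }k=y\oplus F(s,z)\in[K]\text{ and }b_s(z)=\sigma_k,\\ o&\text{otherwise.}\end{cases}$$
In particular, $\log|\mathcal H_F|=O(N+K)$.

**Lemma 7.** There is a choice of $G$ such that, for every $F$, the class $\mathcal H_F$ can be learned from labeled statistical queries under every distribution, to misclassification probability $\varepsilon$. The number of queries and the inverse tolerance are $\operatorname{poly}(N,K,1/\varepsilon)$, independently of $F$. The running time is polynomial in these parameters and the time to evaluate $F$.

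### 4.2 Necessity of Risk Rewriting

Fix any integer $D\ge1$ and let $K\le N^D$. A learner *succeeds* on a class if its expected error is at most $1/6$ on every task. For SQ learners this must hold for all valid answers. Learners may depend arbitrarily on $\Theta$.

**Theorem 8.** For all large $N$ there is a mask $F$, computable by a polynomial-size circuit, such that the following holds for every $M\times K$ prior matrix. Suppose an SQ learner succeeds on $\mathcal H_F$ with at most $2^{N/10}$ queries and tolerances $\tau_t\ge2^{-N/10}$. Then the risk is rewritable with coefficients satisfying
$$\max_k\sum_t|c_{kt}|\,\tau_t\le2 .$$

This matches Proposition 5 up to a factor $\operatorname{poly}(N,K)$ that does not depend on $\Theta$. In particular, when the risk is not rewritable, SQ learning needs exponentially many queries or exponentially small tolerance.

The obstruction can be purely computational. Take $K=M=4$ and $P_t=(p_t+p_{t+1})/2$, with indices modulo 4. This matrix has rank three, so Theorem 8 gives exponential hardness. Yet each class is the only one common to its two datasets. Any hypothesis consistent with the allowed labels on $O(N/\varepsilon)$ examples per dataset therefore has error at most $\varepsilon$, with high probability.

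For learners outside the SQ model we use the following result of Barak, Haitner, Hofheinz and Ishai [17].

> Assume the decisional Diffie–Hellman (DDH) or the learning with errors (LWE) assumption. For every polynomial $B$, there is a public-key encryption scheme with $N$-bit secret keys $s$ such that, for every circuit $g$ of size at most $B(N)$, an encryption of $g(s)$ is computationally indistinguishable from an encryption of zeros of the same length.

We take the assumptions to hold against polynomial-size circuits.

**Theorem 9.** Assume DDH or LWE. There are polynomial-time masks $F_w$, indexed by public strings $w$ of length $\operatorname{poly}(N)$, with the following property. Take any sequence of prior matrices and sample sizes with $\sum_tn_t\le N^D$. Suppose a polynomial-time learner, given $w$, succeeds on $\mathcal H_{F_w}$ for every $w$ and outputs its classifier as a circuit. Then, for all large $N$:

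(a) the risk is rewritable with $|c_{kt}|\le50\,n_t$ for all $k,t$;

(b) if $M=K$, then $\;n_t\ge\kappa_t^2/(100K)\;$ for every $t$.

The supervised cost of these classes is a polynomial in $N$ and $K$ whose degree does not depend on $D$. For fixed $K$, part (b) and Proposition 5 thus differ by a fixed power of $N$, while $\kappa_t$ may be an arbitrarily large power of $N$. Hence the exponent 2 is optimal. Within this range, a shortage in one dataset cannot be repaired by enlarging the others.

For the original three-class problem, take $\theta_u^n=\theta_a^a=\alpha$ and $\theta_a^n=1-\alpha$. As $\alpha\to0$, the dependence on $\alpha$ is at most $\alpha^{-2}$ with unlimited computation, and is $\alpha^{-4}$ for efficient generic learning.

### 4.3 A Sharp Threshold for Linear Classifiers

For share $\alpha\ge1/2$, all coefficients are at most $2K$. For $\alpha<1/2$, the example in the introduction makes them exponential in $K$. The same threshold governs linear classifiers in the unit ball of $\mathbb R^d$.

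**Theorem 10.** (a) Let $\alpha\ge1/2$. Classes that are pairwise linearly separable with margin $\gamma$ can be learned under any unknown PUAC matrix with share $\alpha$. The learner is an SQ learner whose time and inverse tolerance are $\operatorname{poly}(d,K,1/\gamma,1/\varepsilon)$.

(b) Fix $\alpha<1/2$. There are $\varepsilon_0>0$, parameters with $\Lambda=\log(dK/\gamma)\to\infty$, and PUAC matrices with share $\alpha$ for which the following holds. Every SQ learner with at most $\exp(\Lambda^{6/5})$ queries and tolerances at least $\exp(-\Lambda^{6/5})$ has expected error at least $\varepsilon_0$ on some task, for some valid answers. This holds even if $\Theta$ is known and each class is separated from all the others by one halfspace with margin $\gamma$.

## 5 Conclusion

For separable PUAC, exponentially large rewriting coefficients are statistically avoidable. They nevertheless determine the cost of efficient generic learning, unconditionally for SQ learners and under standard assumptions for polynomial-time learners. Unknown priors add only a polynomial factor in the remaining parameters. A method that substantially improves on risk rewriting must therefore use more about the task than supervised learnability.

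We have not determined the exact sample exponent when there are more datasets than classes. Our lower bound for linear classifiers is only superpolynomial and is restricted to SQ learners.

## Appendix

### A. Proof of Proposition 3

Put $\eta=\alpha\varepsilon/5$, and let $\hat P_t$ be the empirical distributions. Call $g\in\mathcal H$ *admissible* if it assigns no example of dataset $t$ to a class above $t$, for any $t$. By Chernoff and union bounds, with probability $1-\delta$ the following hold for all $t$.

- Every admissible $g$ has $P_t(g>t)\le\alpha\eta$, and hence $p_t(g>t)\le\eta$.
- For all $g,g'\in\mathcal H$, we have $\hat P_t(g>g')\le2\eta$ if $P_t(g>g')\le\eta$, and $\hat P_t(g>g')>2\eta$ if $P_t(g>g')>4\eta$.

Output an admissible $f$ such that $\hat P_t(g>f)\le2\eta$ for all admissible $g$ and all $t$. The target $h$ qualifies, because $P_t(g>h)=\sum_k\theta_{tk}p_k(g>k)\le\eta$. Taking $g=h$ gives $p_t(f<t)\le4\eta/\alpha$. Hence $\operatorname{err}(f)\le5\eta/\alpha=\varepsilon$. ∎

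### B. Proofs of the Upper Bounds

**Proof of Lemma 4.** (a) Give $A$ the label $y=1$ and $A'$ the label $y=-1$. The resulting measure $\mu$ has mass at most 4, and we have $2\nu$-access to it. Maintain a score $g$, initially zero, and weights $W=1/(1+e^{yg(x)})$.

If the estimate of $\mu(W)$ is at most $12S\nu$, return $G=\{g>0\}$. Its error is at most $2\mu(W)\le28S\nu$.

Otherwise $\mu(W)\ge10S\nu$. Ratios of estimates then answer queries to the distribution $W\mu/\mu(W)$ within $4\nu/(12S\nu)\le1/S$. The supervised algorithm supplies a $\pm1$-valued $g'$ with $\mu(Wyg')\ge\mu(W)/2\ge5\nu$. Replace $g$ by $g+\nu g'$.

The logistic loss has second derivative at most $1/4$, so $\mu(\log(1+e^{-yg}))$ falls by at least $5\nu^2-\nu^2/2$. It starts below 3, so there are at most $\nu^{-2}$ rounds.

(b) Let $B=eA+A'$. For each $e'$ in a grid of mesh $\nu$ on $[-1,1]$, run the procedure in (a) on $A$ and $B-e'A$ with accuracy parameter $4\nu$. Discard runs that exceed the time bound. Among the returned sets with $\hat A(G)\ge1/4$, output the smallest ratio $\hat B(G)/\hat A(G)$, where hats denote estimates.

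For every $G$, the quantity $\hat B(G)-e\hat A(G)$ is within $2\nu$ of $A'(G)\ge0$. So every retained ratio is at least $e-8\nu$.

For the grid point nearest $e$, we do have $4\nu$-access to $A'$. Its set satisfies $A(G^c)+A'(G)\le112S\nu\le1/8$. This set is retained, and its ratio is at most $e+456S\nu$. ∎

**Proof of Proposition 5.** Given $\nu$-access to all $p_k$, apply Lemma 4(a) to every pair of classes. Predict the class that wins all its comparisons, and predict arbitrarily if there is none. This gives
$$\operatorname{err}(f)\le KL\nu. \tag{1}$$
The identity $p_k=\sum_tc_{kt}P_t$ provides such access with $\nu=\varepsilon/(KL)$. For the sample bound, answer each query on a fresh block of every dataset and apply Hoeffding's inequality. ∎

**Proof of Theorem 6.** Let $\|\cdot\|$ be the maximum absolute row sum, and let $\Theta_t$ be the leading $t\times t$ block of $\Theta$. Call a matrix $\hat C$ *$\xi$-accurate* if $\hat C\Theta_t=I+E$ with $\|E\|\le\xi$. It defines signed measures
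$$\tilde p_k=\sum_i\hat C_{ki}P_i=p_k+\sum_jE_{kj}p_j .$$
Set
$$B=20K^2L^2,\qquad\zeta=\alpha^2\varepsilon/B^3,\qquad\xi=B\zeta/\alpha .$$
Assume for now $\zeta^2$-access to each $\tilde p_k$ and $P_t$. We maintain a $\zeta$-accurate matrix, starting from $\hat C=(1)$. Round $t\ge2$ has two steps.

*Adding the new class.* By (1), we obtain a classifier $f$ for the first $t-1$ classes with error at most $2KL\zeta$. Fix $j<t$ and let $R=\{f=j\}$. Restricting $\tilde p_j$ and $P_t$ to $R$ gives $4KL\zeta$-access to
$$p_j|_R\qquad\text{and}\qquad\theta_{tj}\,p_j|_R+\theta_{tt}\,p_t|_R .$$
Lemma 4(b) yields estimates with
$$\Delta:=\sum_{j<t}|\hat\theta_{tj}-\theta_{tj}|\le4K^2L^2\zeta\le\alpha/2 .$$
Put $\hat\theta_{tt}=1-\sum_{j<t}\hat\theta_{tj}\ge\alpha/2$. Extend $\hat C$ by the row that defines
$$\tilde p_t=\Big(P_t-\sum_{j<t}\hat\theta_{tj}\tilde p_j\Big)\Big/\hat\theta_{tt}.$$
The new row of $E$ has absolute sum at most $(2\Delta+2\zeta)/\hat\theta_{tt}\le\xi$. So the extended matrix is $\xi$-accurate.

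*Squaring the error.* By (1), we now obtain a classifier $f$ for all $t$ classes with error at most $2KL\xi$. Fix $j\ne k$ and let $R=\{f=j\}$. Every class other than $j$ has mass at most $2KL\xi$ in $R$. Restricting $\tilde p_j$ and $\tilde p_k$ to $R$ therefore gives $3KL\xi^2$-access to
$$A=(1+E_{jj})\,p_j|_R\qquad\text{and}\qquad\frac{E_{kj}}{1+E_{jj}}\,A+(1+E_{kk})\,p_k|_R .$$
Lemma 4(b) estimates $E_{kj}$ within $3KL^2\xi^2+2\xi^2\le4KL^2\xi^2$. The row sums $E\mathbf 1=\hat C\mathbf 1-\mathbf 1$ are known, and they supply estimates of the diagonal. We obtain $\hat E$ with $\|\hat E-E\|\le8K^2L^2\xi^2\le\xi$.

Replace $\hat C$ by $(I-\hat E)\hat C$. The new error matrix is $E-\hat E-\hat EE$, whose norm is at most $B\xi^2\le\zeta$. This restores the invariant. After round $K$, (1) gives error at most $2KL\zeta\le\varepsilon$.

*Sample size.* Since $\Theta$ is triangular, $\Theta_t^{-1}$ is a block of $\Theta^{-1}$. The identity $\hat C=(I+E)\Theta_t^{-1}$ gives $|\hat C_{ki}|\le2\kappa_i$ throughout. There are $Q=\operatorname{poly}(K,S,1/\alpha,1/\varepsilon)$ queries. With fresh blocks, Hoeffding's inequality provides the assumed access once $n_i$ is a sufficiently large multiple of $\kappa_i^2KQ\zeta^{-4}\log(Q/\delta)$. ∎

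### C. Proof of Lemma 7

**Choosing the hash.** Draw $G$ from a $3m^3$-wise independent family on the strings ending in 0, and extend it by antisymmetry. For a distribution $\mu$ of $z$, let $T$ be the vector of moments
$$T_I=\mathbb E_\mu\prod_{i\in I}G(z)_i,\qquad 1\le|I|\le3 .$$
We claim that, with high probability over $G$,
$$\|T\|_2\le24N^{3/2}\quad\text{for every }\mu\text{ whose atoms are at most }m^{-5}. \tag{2}$$

Take a $1/2$-net of the unit coefficient vectors of polynomials with these monomials. It can be chosen with at most $5^{m^3}$ elements. For each element $q$, hypercontractivity on the uniform cube gives $\|q\|_{2N}\le(2N)^{3/2}$ [20, Theorem 9.21]. Hence $\Pr(q>6N^{3/2})\le2^{-2N}$.

In either half of the domain, the probability that at least $3m^3$ strings satisfy $q(G(z))>6N^{3/2}$ is at most $(2^N2^{-2N})^{3m^3}\le8^{-m^3}$. By a union bound, with high probability each net polynomial has at most $6m^3$ exceptional strings. Since $|q|\le m^{3/2}$, this gives $\mathbb E_\mu q(G(z))\le12N^{3/2}$. The net property yields (2). Fix such a $G$.

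**Recovering the key.** Suppose $\mu$ has atoms at most $m^{-5}$, and $b_s$ equals a constant $\sigma$ on its support. Put $\omega=\sigma C(s)$, so that $u=\langle G(z),\omega\rangle/\sqrt m\ge0$. Define
$$e_j=j!\,m^{-j/2}\sum_{|I|=j}\prod_{i\in I}G(z)_i\,\omega_i .$$
Then $u=e_1$, $u^2=1+e_2$ and $u^3=e_3+(3-2/m)e_1$. Consequently
$$0\le u(u-1)^2=e_3-2e_2+(4-2/m)e_1-2 .$$
So $|\mathbb E_\mu e_j|\ge2/7$ for some $j\le3$.

Estimate $T$ by $\hat T$ with $\|\hat T-T\|_2\le1/50$. For $|J|=j-1$, let $\hat T^J\in\mathbb R^m$ have entries $\hat T_{J\cup\{i\}}$ for $i\notin J$, and zeros on $J$. Each $j$-set occurs in $j$ of these vectors. Using Cauchy–Schwarz and (2),
$$\sum_J|\langle\hat T^J,\omega\rangle|\ge\Big(\frac17-\frac3{50}\Big)m^{j/2}\ge\frac{m^{j/2}}{13},\qquad\sum_J\|\hat T^J\|_2\le25\sqrt3\,N^{3/2}m^{(j-1)/2}.$$
Thus some multiple $X$ of some $\hat T^J$ satisfies $\|X\|_2^2=m$ and $\langle X,C(s)\rangle\ge\eta m$.

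Clipping the entries of $X$ to $[-2/\eta,2/\eta]$ lowers this inner product by at most $\eta m/2$. The clipped vector equals $(2/\eta)\,\mathbb E_\lambda\operatorname{sign}(X-\lambda)$, for $\lambda$ uniform on that interval. So some threshold $\lambda$ gives
$$\langle\operatorname{sign}(X-\lambda),C(s)\rangle\ge\eta^2m/4 .$$
List-decoding all threshold patterns of all vectors $\pm\hat T^J$ with $|J|\le2$ therefore produces a polynomial-size list containing $s$.

**The learner.** Put $\lambda_0=\varepsilon/(4Km^5)$. By extending prefixes one bit at a time, find a set of at most $2/\lambda_0$ strings that contains every $z$ of probability at least $\lambda_0$. Call $(z,y)$ *light* if $z$ is outside this set.

For each label whose light points have estimated probability at least $\varepsilon/(8K)$, run key recovery on the conditional distribution of those points. Add one arbitrary key to the list.

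Each candidate $s'$ defines a partition. Non-light points, including anchors, are singletons. Light points are grouped by the value of $(y\oplus F(s',z),\,b_{s'}(z))$. Give each cell its estimated most frequent label, and select the candidate with the least estimated error. Inverse-polynomial tolerance makes the result within $\varepsilon/2$ of the best labeling of any of these partitions.

Suppose some class $k\ne o$ has light probability at least $\varepsilon/(4K)$. Its conditional distribution has atoms at most $m^{-5}$ and satisfies $b_s=\sigma_k$. So $s$ is listed, and $h$ is constant on the cells of its partition. If there is no such class, labeling all light points $o$ costs at most $\varepsilon/4$. ∎

### D. Proofs of Theorems 8 and 9

**Hard tasks.** Fix $v\in[-1,1]^K$ and a default class $o$. Put $r_o=1$ and $r_k=|v_k|$ for $k\ne o$. For a key $s$ and a sign $\varsigma$, define
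$$p_k\big(z,\,k\oplus F(s,z)\big)=2^{-N}\big(r_k+\varsigma v_kb_s(z)\big),\qquad p_k(a_k)=1-r_k. \tag{3}$$
These are probability distributions because $b_s$ is balanced. They form a task for $\mathcal H_F$ with $\sigma_k=\operatorname{sign}(\varsigma v_k)$, where the sign of zero is arbitrary.

Let $P_t^0$ have the same anchor masses as $P_t$, with the remaining mass $(\Theta r)_t$ uniform on all pairs $(z,y)$. It does not depend on $s$ or $\varsigma$.

**Proof of Theorem 8.** For a nontrivial character $\chi$ of $\{0,1\}^\ell$ and $e\in\{0,1\}$, consider the $2^N$ functions
$$\psi_s(z)=\chi(F(s,z))\,b_s(z)^e .$$
Draw $F$ from a 4-wise independent family. Under uniform $z$, each off-diagonal entry of their Gram matrix has second moment $2^{-N}$. There are fewer than $4K$ pairs $(\chi,e)$. So we can fix $F$ such that every Gram matrix has squared Frobenius norm at most $8K2^N$. For uniform $s$ and any function $|\varphi|\le1$ of $z$, it follows that
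$$\mathbb E_s|\langle\varphi,\psi_s\rangle|\le(8K)^{1/4}2^{-N/4}.$$

Expand a query as $\varphi(z,y)=\sum_\chi\varphi_\chi(z)\chi(y)$, where $|\varphi_\chi|\le1$, and write $\varphi_1$ for the coefficient of the trivial character. By (3),
$$P_t(\varphi)-P_t^0(\varphi)=\varsigma\,(\Theta v)_t\,\langle\varphi_1,b_s\rangle+R,\qquad\mathbb E_s|R|\le\xi:=8K^22^{-N/4}. \tag{4}$$
The same calculation applies to a single $p_k$ in place of $P_t$.

Suppose the conclusion fails for class $k$. Then the $k$th unit vector lies outside the compact convex set $\{\Theta^\top c:\sum_t|c_t|\tau_t\le2\}$. A separating hyperplane, after rescaling, gives $v$ with $\|v\|_\infty=1$ and $|(\Theta v)_t|\le\tau_t/2$ for all $t$. Choose $j$ with $|v_j|=1$, and any $o\ne j$.

Fix the learner's coins and answer its queries from $P^0_t$. The queries and the output $f_0$ are then independent of $(s,\varsigma)$. For uniform $(s,\varsigma)$, (4) and Markov's inequality show that all answers are valid except with probability $2\cdot2^{N/5}\xi=o(1)$. So an oracle that gives these answers whenever they are valid produces $f_0$ with probability $1-o(1)$.

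Averaging (4) over $\varsigma$ removes its first term. Since $r_j=r_o=1$, for uniform $(z,y)$ we get
$$\mathbb E\big[p_j(f_0\ne j)+p_o(f_0\ne o)\big]\ge\Pr_{z,y}(f_0\ne j)+\Pr_{z,y}(f_0\ne o)-2\xi\ge1-2\xi .$$
The learner's expected error is thus at least $1/2-o(1)$ on some task, a contradiction. ∎

**Proof of Theorem 9.** Interpret plaintexts as polynomials $R$ of degree at most $N^D$ over the field with $2^N$ elements. Let $F_w(s,z)$ be the first $\ell$ bits of $R(z)$, where $R=\operatorname{Dec}_s(w)$. An invalid decryption is read as zero. We use the scheme of [17], with a circuit-size bound fixed below.

*Choosing the task.* We show that if (a) or (b) fails, there are $v$, $o$ and $j\ne o$ with
$$r_j\ge\frac12,\qquad\sum_tn_t\frac{(\Theta v)_t^2}{(\Theta r)_t}\le\frac1{50}, \tag{5}$$
where $0/0=0$.

If (a) fails, separate a unit vector from the set $\{\Theta^\top c:|c_t|\le50n_t\text{ for all }t\}$. This gives $v$ with $\|v\|_\infty=1$ and $\sum_tn_t|(\Theta v)_t|\le1/50$. Take $|v_j|=1$ and any $o\ne j$. Then (5) follows from $(\Theta r)_t\ge|(\Theta v)_t|$.

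If (a) holds and (b) fails at $t$, then $\Theta$ is invertible and $\kappa_t>10$. Let $v$ be column $t$ of $\Theta^{-1}$ divided by $\kappa_t$. Then $\Theta v$ equals $1/\kappa_t$ at coordinate $t$ and vanishes elsewhere. Choose $i$ with $|v_i|=1$.

- If $\theta_{ti}\le1/2$, take $j=i$ and some $o\ne i$ with $\theta_{to}\ge1/(2K)$.
- If $\theta_{ti}>1/2$, take $o=i$. Then $\sum_{k\ne i}\theta_{tk}|v_k|\ge1/4$, while these weights sum to less than $1/2$. So some $j\ne i$ has $|v_j|\ge1/2$.

In both cases $(\Theta r)_t\ge1/(2K)$. The sum in (5) is therefore at most $2Kn_t/\kappa_t^2\le1/50$.

*The experiment.* Generate an encryption key pair with secret key $s$, a uniform polynomial $R$, a ciphertext $w=\operatorname{Enc}(R)$, and a uniform sign $\varsigma$. We ignore the negligible probability of a decryption error. Run the learner on data from (3), obtaining $f$.

Independently choose $k^*$ uniformly from $\{j,o\}$. Draw a test point $(z^*,y^*)$ from $p_{k^*}$, conditioned on not being an anchor. Let $q=\Pr(f(z^*,y^*)\ne k^*)$. Since $r_j,r_o\ge1/2$, we have $\mathbb E\operatorname{err}(f)\ge q/2$. We bound $q$ in four steps.

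*Step 1: make the training strings uniform.* In dataset $t$, a non-anchor string $z$ has probability
$$2^{-N}\big((\Theta r)_t+\varsigma(\Theta v)_tb_s(z)\big).$$
Replace this by $2^{-N}(\Theta r)_t$. Keep the conditional law of the hidden class given $z$, defining it arbitrarily where necessary. That law depends only on $t$ and $\varsigma b_s(z)$.

The $\chi^2$-divergence per example is $(\Theta v)_t^2/(\Theta r)_t$, and it bounds the KL divergence. By (5) and Pinsker's inequality, the experiment changes by at most $1/10$ in total variation.

*Step 2: resample the test string.* Equivalently, draw $z^*$ uniformly, draw an independent sign $\varsigma_0$ with mean $v_{k^*}/r_{k^*}$, and set $\varsigma=\varsigma_0b_s(z^*)$. This preserves the joint law of $(s,\varsigma,k^*,z^*)$.

*Step 3: sample the tags before the polynomial.* There are at most $N^D+1$ strings $z_i$, including the test string. They are distinct except with negligible probability, and the values of $R$ at distinct strings are independent and uniform. We may therefore draw all tags $y_i$ uniformly first. We then draw $R$ uniformly subject to the first $\ell$ bits of $R(z_i)$ being $y_i\oplus k_i$, where $k_i$ is the hidden class.

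For each non-anchor training example, draw in advance one hidden class for each possible value of $\varsigma b_s(z_i)$. Also draw in advance the remaining random bits needed for interpolation. All these choices, and all the examples, are independent of $s$.

Given these choices, $R=g(s)$ for a circuit $g$ that computes the signs $b_s(z_i)$ and $\varsigma$, selects the hidden classes, and interpolates. Its size is bounded by a polynomial in $N$ that depends only on $D$. We take this polynomial as the size bound of the encryption scheme.

*Step 4: remove the key.* Replace $w=\operatorname{Enc}(g(s))$ by an encryption of zeros. A distinguisher holding the advance choices can run the learner and test whether $f(z^*,y^*)=k^*$. So this replacement changes $q$ negligibly.

In the final experiment, $k^*$ is independent of $w$, the training data and the test point. Hence the original $q$ is at least $1/2-1/10-o(1)$, and $\mathbb E\operatorname{err}(f)\ge1/5-o(1)$. If (a) or (b) failed for infinitely many $N$, this would contradict success. ∎

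### E. Proof of Theorem 10

**Part (a).** Let $R_t$ be the absolute sum of row $t$ of $\Theta^{-1}$. From $p_t=(P_t-\sum_{k<t}\theta_{tk}p_k)/\theta_{tt}$ and $\theta_{tt}\ge1/2$, we get $R_t\le2+\max_{k<t}R_k$. Hence $\kappa_t\le2K$. The learner of Theorem 6 then needs only inverse-polynomial tolerance.

**Part (b).** The notation here is local to this proof. We build generations of classes in which every dataset looks like a Gaussian together with known anchor points. The Gaussian part is initially invisible, and its weight grows by a factor of about $1+\delta$ per generation.

Choose $\delta\in(0,1/8]$ such that $\rho=1/(1-2\delta)$ satisfies $1+(1+5\delta)\rho\le1/\alpha$. Implied constants may depend on $\delta$. For large $n$, put
$$L=2\lceil n^{5/2}\rceil+1,\qquad U=\{u\in\mathbb Z^n:\|u\|_\infty<L/2\},\qquad\beta=\delta/|U| .$$
Call a coordinate $u_j$ *central* if $|u_j|\le n^2$. Let $c(u)$ count the central coordinates, and let $V=\{u\in U:c(u)\ge(1-\delta)n\}$.

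**Step 1: a family approximately closed under complements.** Define
$$e_j(u)=\frac{(1-2\delta)n}{c(u)}\quad\text{if }u\in V\text{ and }u_j\text{ is central},\qquad e_j(u)=0\quad\text{otherwise}.$$
Then $0\le e_j\le1-\delta$. So $\Phi_jf=(1-f)e_j$ is a $(1-\delta)$-contraction of $[0,1]^U$ in the sup norm. If $f$ vanishes outside $V$, then $f+\frac\rho n\sum_j\Phi_jf=\mathbf 1_V$.

Choose $h=O(n\log n)$ with $\rho(1-\delta)^h\le\beta/4$. A *type* is an expression $\Phi_{j_1}\cdots\Phi_{j_i}\mathbf 1_u$ with $u\in V$ and $0\le i\le h$. There are $\exp(O(n\log^2n))$ types.

Deleting the innermost map from an expression of length $h+1$ changes its value by at most $(1-\delta)^h$. Hence every type $f$ has types $f_1,\dots,f_n$ with
$$\Big\|f+\frac\rho n\sum_jf_j-\mathbf 1_V\Big\|_\infty\le\beta/4. \tag{6}$$
Moreover, each type $f$ has a coordinate $j$ and a nonempty set $Z$ of at most $3n^2$ integers in $(-L/2,L/2)$ such that $f(u)>0$ implies $u_j\in Z$.

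**Step 2: disjoint shifted copies.** Create one class for each type in each generation $g=0,\dots,L+3$. Number the classes $1,\dots,K$ in order of generation. Put $w=\delta/(300nK|U|^3)$. For $0\le t\le K$, define the periodic function
$$(H_tf)(z)=(2w)^{-n}\sum_{u\in U}f(u)\,\mathbb 1\{z\in u+4wt\mathbf 1+[-w,w]^n+L\mathbb Z^n\}.$$
Its Fourier coefficient at $a\in\mathbb Z^n$ is $\hat f(a)\chi_t(a)$. Here $\hat f(a)=|U|^{-1}\sum_uf(u)e^{-2\pi i\langle a,u\rangle/L}$, and $\chi_t(a)$ is the average of $e^{-2\pi i\langle a,y\rangle/L}$ over $y\in4wt\mathbf 1+[-w,w]^n$.

For $a\in U$ we have $|\chi_t(a)-1|\le5\pi nKw$. Let $A_tf$ be the function on $U$ with discrete Fourier coefficients $\hat f(a)\chi_t(a)$, $a\in U$. It is real by conjugate symmetry, and
$$\|A_tf-f\|_\infty\le\frac{\beta}{16|U|}\|f\|_\infty. \tag{7}$$

Fix a class $t$ of type $f$ and generation $g\ge1$. Let $i(f')$ be the class of type $f'$ in generation $g-1$, and put $i(\mathbf 1_u)=0$ for $u\notin V$. Consider the following equation in $y\in\mathbb R^U$:
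$$A_tf+\frac\rho n\sum_jA_{i(f_j)}f_j+\sum_{u\in U}y_u\,A_{i(\mathbf 1_u)}\mathbf 1_u=1+\beta. \tag{8}$$
By (7), its linear part is within $1/2$ of the identity in the sup operator norm. By (6) and (7), its residual at $y^0=\beta+\mathbf 1_{U\setminus V}$ is at most $\beta/2$. So it has a solution with $\|y-y^0\|_\infty\le\beta$. In particular $y\ge0$, and $y\le2\beta$ on $V$.

Let $H^{(t)}$ be the left side of (8) with each $A_i$ replaced by $H_i$. Then $0\le H^{(t)}\le W:=4(2w)^{-n}$, and $\log W=o(L)$. The Fourier coefficient of $H^{(t)}$ is $1+\beta$ at zero and vanishes elsewhere on $U$.

Let $c_{ti}$ be the total coefficient of class $i\ge1$ in (8). Then $c_{tt}=1$. The other coefficients belong to generation $g-1$ and sum to at most $\rho+2\delta$.

**Step 3: a hidden direction.** Let $\mathcal N$ be the standard Gaussian law of $x=(x_1,\dots,x_n)\in(\mathbb R^{24L})^n$. Random sign vectors give a set $\mathcal S$ of at least $e^L$ unit vectors in $\mathbb R^{24L}$ whose pairwise inner products are at most $1/2$ in absolute value. For $s\in\mathcal S$, put $z_j=\sqrt L\langle s,x_j\rangle$ and
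$$\mathcal E=\{z\in V+[-\tfrac12,\tfrac12]^n,\ \|x\|^2\le96nL\}.$$
Gaussian tail bounds give
$$\mathcal N(\mathcal E^c)\le2ne^{-L/8}+2^n\big(2e^{-n^4/(2L)}\big)^{\delta n}+e^{-L}=e^{-\Omega(L)}.$$
For class $i$ of type $f$, let $\nu_i$ have density $\mathbf 1_{\mathcal E}\cdot(H_if)(z)$ with respect to $\mathcal N$. Its mass does not depend on $s$, by rotation invariance. The measure $\sum_ic_{ti}\nu_i$ has density $\mathbf 1_{\mathcal E}H^{(t)}(z)$, because the terms with index 0 vanish on $\mathcal E$.

Put $\psi_s=H^{(t)}(z)-1-\beta$. All Fourier coefficients of $H^{(t)}$ have modulus at most 2. For distinct $s,s'\in\mathcal S$ and real $a,a'$, we have $\|as+a's'\|^2\ge(a^2+a'^2)/2$. The pair of projections has a smooth density modulo $L$, so Parseval's identity and the Gaussian characteristic function give
$$|\mathcal N(\psi_s\psi_{s'})|\le4\Big(\sum_{a\in\mathbb Z^n\setminus U}e^{-\pi^2\|a\|^2/L}\Big)^2\le4e^{-2L}(1+\sqrt L)^{2n}=e^{-\Omega(L)}.$$
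The Gram matrix of the $\psi_s$ thus has norm at most $W^2+|\mathcal S|e^{-\Omega(L)}$. Truncation to $\mathcal E$ costs at most $W\mathcal N(\mathcal E^c)$. For uniform $s\in\mathcal S$ and every fixed $|\varphi|\le1$, we conclude that
$$\mathbb E_s\Big|\sum_ic_{ti}\nu_i(\varphi)-(1+\beta)\mathcal N(\varphi)\Big|\le e^{-\Omega(L)}. \tag{9}$$
Taking $\varphi=1$ shows that $\sum_ic_{ti}\nu_i$ has mass at most 2.

**Step 4: the datasets.** Put $\lambda_g=(2/\delta)(1+\delta)^{\max(0,L-g)}$. For class $i$ in generation $g$, let $\mu_i$ be $\nu_i$ plus a mass $\lambda_g$ at a private anchor. Let $p_i$ be $\mu_i$ normalized.

In generation zero, set $P_t=p_t$. Its non-anchor mass is at most $W(1+\delta)^{-L}=e^{-\Omega(L)}$. In generation $g\ge1$, set $P_t=Z_t^{-1}\sum_ic_{ti}\mu_i$, where the normalizer satisfies
$$1\le Z_t\le2+\lambda_g+(\rho+2\delta)\lambda_{g-1}\le\lambda_g\big(1+(1+5\delta)\rho\big).$$
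The prior matrix is lower triangular and independent of $s$, and $\theta_{tt}\ge\lambda_g/Z_t\ge\alpha$. For $g>L$ we also have $Z_t\le7/\delta$.

**Step 5: the margin.** For class $t$, take the coordinate $j$ and the set $Z$ of its type, and define
$$q_t(z)=-\prod_{v\in Z}\big((z_j-v-4wt)^2-4w^2\big).$$
On the support of $\nu_t$, one factor is at most $-3w^2$ and the others are at least $1/8$. On the support of any other $\nu_i$, every factor is at least $5w^2$, and all but at most one are at least $1/8$. So $q_t$ separates $\nu_t$ from all other $\nu_i$, with $|q_t|\ge w^28^{-3n^2}$.

Embed $x$ as $(1,x)^{\otimes6n^2}/(1+96nL)^{3n^2}$, and send points with $\|x\|^2>96nL$ to zero. The polynomial $q_t$ is a product of at most $6n^2$ affine forms in $x$, each of coefficient norm at most $L$. It therefore becomes a linear separator with margin $\gamma_0=\exp(-O(n^2\log n))$.

Embed the anchors as $K$ additional basis vectors. Give the unit separator for class $t$ weight $\gamma_0$ on its own anchor and $-\gamma_0$ on the others. After normalization the margin is at least $\gamma=\gamma_0/2$. Thus $\Lambda=O(n^2\log n)$ and $\Lambda^{6/5}=o(L)$.

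**Step 6: the error.** Answer queries in generation zero from the anchor alone. In later generations, replace $\sum_ic_{ti}\nu_i$ by $(1+\beta)\mathcal N$. With the learner's coins fixed, the resulting output $f_0$ does not depend on $s$. By (9) and Markov's inequality, all these answers are valid with probability $1-o(1)$ over $s$.

Let $A$ be the set of $x$ that $f_0$ assigns to a generation at most $L+1$. Take a dataset $t$ of generation $L+1$ and a dataset $t'$ of generation $L+3$. Under $P_t$, every non-anchor point outside $A$ is misclassified. Under $P_{t'}$, every non-anchor point in $A$ is misclassified. By (9),
$$2\,\mathbb E_s\operatorname{err}(f_0)\ge\frac\delta7\big(\mathcal N(A^c)+\mathcal N(A)\big)-o(1).$$
The claim follows with $\varepsilon_0=\delta/15$. ∎

## References

[1] Z. Li, L. Yang, Z. Ma, T. Sun, X. Xu, D. Zhang. Learning from positive and unlabeled data with augmented classes. arXiv:2207.13274, 2022.

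[2] B. Liu, W. S. Lee, P. S. Yu, X. Li. Partially supervised classification of text documents. ICML, 2002.

[3] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[4] M. C. du Plessis, G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.

[5] N. Lu, G. Niu, A. K. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.

[6] Y. Tang, N. Lu, T. Zhang, M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. arXiv:2207.01555, 2022.

[7] B. van Rooyen, R. C. Williamson. A theory of learning with corrupted labels. JMLR, 2018.

[8] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[9] F. Denis, R. Gilleron, F. Letouzey. Learning from positive and unlabeled examples. Theoretical Computer Science, 2005.

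[10] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. JMLR, 2019.

[11] R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.

[12] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[13] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM Journal on Computing, 1999.

[14] R. Servedio. Computational sample complexity and attribute-efficient learning. JCSS, 2000.

[15] J. Aslam, S. Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. Information and Computation, 1998.

[16] V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. STOC, 2000.

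[17] B. Barak, I. Haitner, D. Hofheinz, Y. Ishai. Bounded key-dependent message security. EUROCRYPT, 2010.

[18] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[19] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
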